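# CONVEX COMPOSITE FUNCTIONS THAT ARE NOT CONVEX IN ANY LIPSCHITZ COORDINATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In finite dimensions, under Robinson's qualification condition, the composition of a lower semicontinuous convex function with a $C^{1,1}$ mapping is locally a convex function in curvilinear coordinates, up to a smooth term. We show that in Hilbert space this fails even for bi-Lipschitz changes of variables. There are a mapping $F$ of degree two between separable Hilbert spaces and a closed convex set $C$ such that $F^{-1}(C)$ is compact, Robinson's condition holds at each of its points, and no neighborhood of a point in $F^{-1}(C)$ is bi-Lipschitz homeomorphic to a convex subset of a normed space. We also show that every infinite-dimensional Banach space carries a qualified composite function whose epigraph has no local $C^{1,1}$ convexification. On Hilbert spaces a split form of Robinson's condition restores such a convexification. For a sublinear outer function on a Hilbert space, at the origin, the split condition is also necessary if arbitrary nonlinear terms in additional variables are allowed.

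2020 *Mathematics Subject Classification.* Primary 49J52; Secondary 46B80, 52A07, 90C31.

*Key words and phrases.* Convex composite functions, primal lower-nice functions, qualification conditions, bi-Lipschitz equivalence.

## INTRODUCTION

In [3], Combari, Elhilali Alaoui, Levy, Poliquin and Thibault studied functions of the form $f\circ F$. Here $X$ and $Y$ are Banach spaces, $f:Y\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex, and $F:X\to Y$ has a Lipschitz derivative near a point $\bar x$ with $F(\bar x)\in\operatorname{dom}f$. They assumed Robinson's qualification condition

$$\text{(R)}\qquad \mathbb R_+(\operatorname{dom}f-F(\bar x))-\nabla F(\bar x)(X)=Y$$

and proved that $f\circ F$ is primal lower-nice at $\bar x$, extending work of Poliquin [11] and of Thibault and Zagrodny [14]. The proximal and Clarke subgradients of such a function coincide. When $X$ is a Hilbert space, they determine the function locally up to a constant. (See [6] for a recent determination theorem in Banach spaces.)

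These are all properties of convex functions. Moreover, the simplest way to satisfy (R) is to let $F$ be a local diffeomorphism, and then $f\circ F$ is just a convex function written in other coordinates. One may therefore ask whether the whole theory has this explanation. *Is every qualified convex composite function convex after a change of variables?*

There is evidence for a positive answer. For equality constraints in Hilbert spaces it is given by the submersion theorem. A lower-$C^2$ function on $\mathbb R^n$ is locally a convex function minus a quadratic [12, Theorem 10.33]; related representations in Banach spaces are studied in [4]. Lytchak [7] showed that a set of positive reach in $\mathbb R^n$ is $C^{1,1}$ equivalent to a convex set near any point where its tangent cone has maximal dimension. In the same spirit, we show that when $X$ is finite-dimensional, $f\circ F$ is locally a convex function minus a quadratic in suitable $C^{1,1}$ coordinates. At a noncritical point the quadratic is not needed.

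Our main result (Theorem 3.6) is that in Hilbert space the answer is negative, even if smoothness of the coordinates is given up. We construct a compact set $S=F^{-1}(C)$, where $F$ has degree two, $C$ is closed and convex, and (R) holds throughout $S$. No subset of $S$ with nonempty relative interior is bi-Lipschitz homeomorphic to a convex set. The convex set may lie in any normed space, and the homeomorphism need not extend beyond $S$. In particular $S$ is nowhere bi-Lipschitz equivalent to its linearization. So the examples supplied by [3] have a local metric geometry that convex functions do not have. We know of no earlier result of this kind.

The construction starts from the product of a ball and a truncated orthant of $\mathbb R^m$. Over this base we attach very thin balls of very high dimension, whose radii are quadratic functions. A comparison of volumes shows that a bi-Lipschitz convex model must make each radius midpoint concave up to a constant factor. This forces the $m$ faces of the orthant to become curved in almost all directions, which is incompatible with an inradius of order $m^{-1/2}$. The constants in (R), on the other hand, can be kept independent of $m$.

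We also study smooth changes of variables. Every infinite-dimensional Banach space carries a qualified composite function whose epigraph cannot be made locally convex by a $C^{1,1}$ diffeomorphism (Theorem 2.2). For Hilbert $X$, such a diffeomorphism exists whenever the linearized system in (R) can be solved by an affine rule (Theorem 2.1). This condition is exact for sublinear $f$ on a Hilbert space $Y$, at the origin, in the sense made precise in Theorem 2.3. We do not prove its necessity for general $f$, and we construct the bi-Lipschitz example only in Hilbert space.

## 1. PRELIMINARIES

All spaces are real. We write $\mathbb B$ for the closed unit ball of the space in question and $\iota_C$ for the indicator function of $C$. The interior of a convex set relative to its closed affine hull is denoted by $\operatorname{ri}$. A mapping is $C^{1,1}$ if it has a Lipschitz Fréchet derivative, and a $C^{1,1}$ diffeomorphism is one whose inverse is also $C^{1,1}$.

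We call $\varphi=f\circ F$ *convex composite at $\bar x$* if $f$ is a lower semicontinuous convex function on a Banach space $Y$, $F$ is $C^{1,1}$ near $\bar x$, and $\varphi(\bar x)$ is finite. It is *qualified* if (R) holds.

**1.1. Theorem ([3]).** *If $f\circ F$ is a qualified convex composite function at $\bar x$, then it is primal lower-nice at $\bar x$. Its proximal subdifferential and its Clarke subdifferential $\partial_C(f\circ F)(\bar x)$ at that point both equal $\nabla F(\bar x)^*\partial f(F(\bar x))$.* $\square$

We say that $\varphi$ is *convexifiable at $\bar x$* if there is a $C^{1,1}$ diffeomorphism $\Phi$, from an open neighborhood $O$ of $(\bar x,\varphi(\bar x))$ onto an open subset of $X\times\mathbb R$, such that $\Phi(O\cap\operatorname{epi}\varphi)$ is convex.

The *split Robinson condition* is the following strengthening of (R).

(SR) There is a continuous affine mapping $\xi:Y\to X$ such that $y\mapsto f\big(F(\bar x)+y+\nabla F(\bar x)\xi(y)\big)$ is bounded above near $y=0$.

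The next fact also follows from the description of compactly epi-Lipschitzian convex sets in [2]. We give a direct argument.

**1.2. Proposition.** *If $f\circ F$ is a qualified convex composite function at $\bar x$, and $X$ or $Y$ is finite-dimensional, then $\operatorname{ri}\operatorname{dom}f\neq\emptyset$.*

*Proof.* Only the case $\dim X<\infty$ needs proof. Assume $F(\bar x)=0$, and put $A=\nabla F(\bar x)$ and $P=\{y\in\mathbb B:f(y)\le f(0)+1\}$. Then $\mathbb R_+P=\mathbb R_+\operatorname{dom}f$. Take $o\in\operatorname{ri}(P\cap AX)$.

For $y\in P$, condition (R) gives $y'\in P$ and $\lambda\ge0$ with $(y+\lambda y')/(1+\lambda)\in P\cap AX$. Hence $o$ is a convex combination of points of $P$ in which $y$ has positive weight, and so $o-y\in\mathbb R_+(P-o)$. Thus $Y_0=\mathbb R_+(P-o)$ is a linear subspace. It is the span of $\operatorname{dom}f$, and by (R) it has finite codimension.

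The space $Y_0$ is spanned by the closed bounded symmetric convex set $(P-o)\cap(o-P)$, so it is the range of a bounded operator on a Banach space. Such a range is closed when its codimension is finite. Baire's theorem now shows that $o$ is interior to $P$ in $Y_0$. $\square$

We will use the theorems of Dvoretzky and Rademacher, the latter also for Hilbert-valued mappings (see [1]), and Brouwer's invariance of domain. We also need the following classical results, in which $\omega_q$ is the volume of the Euclidean unit ball of $\mathbb R^q$.

**1.3. Theorem.** (a) (Alexandrov, Mignot; see [12, Theorem 13.51] and [8, §4].) *Let $\psi$ be finite and convex on an open convex subset of $\mathbb R^q$. At almost every $x$ it has a second-order Taylor expansion with a symmetric positive semidefinite matrix $\nabla^2\psi(x)$, and this matrix is the derivative at $x$ of every selection of $\partial\psi$. For compact subsets $\Gamma$ of the domain, $\int_\Gamma\det\nabla^2\psi\le\operatorname{vol}\partial\psi(\Gamma)$.*

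(b) (Stepanov; see [5, 3.1.9].) *A mapping $g$ from an open subset of $\mathbb R^q$ to a Euclidean space is differentiable at almost every point $x$ where $\limsup_{y\to x}|g(y)-g(x)|/|y-x|<\infty$.*

(c) (Blaschke, Santaló; see [13].) *A compact convex set $\Omega\subset\mathbb R^q$ with nonempty interior has an interior point $o$ such that $\operatorname{vol}\Omega\cdot\operatorname{vol}(\Omega-o)^\circ\le\omega_q^2$.* $\square$

## 2. SMOOTH CHANGES OF VARIABLES

We begin with the positive result. As in the finite-dimensional convexification of sets [7], the idea is to bend the space around an interior point.

**2.1. Theorem.** *Let $X$ be a Hilbert space and let $\varphi=f\circ F$ be convex composite at $\bar x$. In each of the following cases there is a $C^{1,1}$ diffeomorphism $\Theta$ of an open ball $U$ about the origin onto a neighborhood of $\bar x$, with $\Theta(0)=\bar x$, that has the stated property.*

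(a) *If (SR) holds, then $u\mapsto(1-c\|u\|^2)\big(\varphi(\Theta(u))-M\big)$ is convex on $U$ for some $M\in\mathbb R$ and some $c>0$ with $c\|u\|^2<1/2$ on $U$.*

(b) *If (R) holds and $\operatorname{ri}\operatorname{dom}f\ne\emptyset$, then $\varphi\circ\Theta+c'\|\cdot\|^2$ is convex on $U$ for some $c'\ge0$. One can take $c'=0$ when $0\notin\partial_C\varphi(\bar x)$.*

*In both cases $\varphi$ is convexifiable at $\bar x$.*

*Proof.* Assume $\bar x=0$ and $F(0)=0$, and put $A=\nabla F(0)$ and $G=F-A$. For a convex combination $\bar u=\lambda_1u_1+\lambda_2u_2$ of distinct points with positive weights, put
$$V=\lambda_1\lambda_2\|u_1-u_2\|^2,\qquad \Delta g=g(\bar u)-\lambda_1g(u_1)-\lambda_2g(u_2).$$
Then $\Delta\|\cdot\|^2=-V$, and $\|\Delta g\|\le\ell V/2$ when $\nabla g$ is $\ell$-Lipschitz.

(a) Write $\xi(y)=e+Ly$ and $J=I+AL$. By (SR) there are $\delta>0$ and $M$ such that $f(Ae+Jy)\le M$ for $\|y\|\le\delta$. The mapping $\chi=I-LG$ is a $C^{1,1}$ diffeomorphism near $0$. With $G_1=G\circ\chi^{-1}$ we have
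$$F\circ\chi^{-1}=A+JG_1,\qquad G_1(0)=0,\qquad\nabla G_1(0)=0.$$
Let $\kappa>0$ be a Lipschitz constant of $\nabla G_1$ near $0$. Put $c=2\kappa/\delta$ and $\tau(u)=c\|u\|^2$, and define
$$\zeta(u)=\frac{u-\tau(u)e}{1-\tau(u)},\qquad\Theta=\chi^{-1}\circ\zeta,\qquad G_2=(1-\tau)\,G_1\circ\zeta .$$
Since $\nabla\zeta(0)=I$ and $G_1$ vanishes to first order at $0$, on a small ball $U$ the mapping $\Theta$ is a diffeomorphism and $\nabla G_2$ is $2\kappa$-Lipschitz.

Put $\rho=1-\tau$ and $\beta=cV$. We have $\rho(u)F(\Theta(u))=Au-\tau(u)Ae+JG_2(u)$, and therefore
$$\rho(\bar u)F(\Theta(\bar u))=\sum_i\lambda_i\rho(u_i)F(\Theta(u_i))+\beta(Ae+Jy),\qquad\rho(\bar u)=\sum_i\lambda_i\rho(u_i)+\beta,$$
where $y=\Delta G_2/\beta$ has norm at most $\delta/2$. The convexity of $f-M$ now gives that of $\rho\,(\varphi\circ\Theta-M)$.

(b) Let $Y_0$ be the closed span of $\operatorname{dom}f$ and let $N=A^{-1}(Y_0)$. By (R), $A$ induces an isomorphism of $N^\perp$ onto $Y/Y_0$. Hence there is a bounded linear $L:Y\to X$ such that $J=I+AL$ takes its values in $Y_0$.

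Take $o\in\operatorname{ri}\operatorname{dom}f$ and write $-o=\lambda y_1-Ax_1$ with $\lambda\ge0$ and $y_1\in\operatorname{dom}f$. Then $e=x_1/(1+\lambda)$ satisfies $Ae\in\operatorname{ri}\operatorname{dom}f$. Thus $f|_{Y_0}$ is continuous at $Ae$, and there are $\delta>0$ and $M$ with
$$\text{(1)}\qquad f(A(e+v)+Jy)\le M\quad\text{for }v\in N,\ \|v\|\le\delta,\ \|y\|\le\delta .$$
If $0\notin\partial_C\varphi(0)$, Theorem 1.1 applied to $F$ and to $A$ gives $x_0$ with $f(Ax_0)<f(0)$. Replacing $e$ by a point of $]x_0,e]$ close to $x_0$, we may then assume $M<f(0)$.

Define $\chi,G_1,\kappa,c,\tau,\beta$ as before, but now let
$$\zeta(u)=u+\tau(u)(u-e),\qquad\Theta=\chi^{-1}\circ\zeta,\qquad G_2=G_1\circ\zeta,\qquad\psi=\varphi\circ\Theta .$$
If $\psi(u)<\infty$, then $A\zeta(u)\in Y_0$, and so $u\in N$. For two such points $u_1,u_2$ we have
$$F(\Theta(\bar u))=(1-\beta)\sum_i\lambda_iF(\Theta(u_i))+\beta\big(A(e+v)+Jy\big),$$
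where
$$v=\sum_i\lambda_i\zeta(u_i)+\frac{\Delta(\tau I)}{\beta}\in N,\qquad y=\sum_i\lambda_iG_2(u_i)+\frac{\Delta G_2}{\beta}.$$
On a ball of radius $r$ one has $\|\Delta(\tau I)\|\le3r\beta$. So if $U$ is small, then $\beta<1$, $\|v\|\le\delta$ and $\|y\|\le\delta$, and (1) gives
$$\psi(\bar u)\le\sum_i\lambda_i\psi(u_i)+cV\big(M-\inf_U\psi\big).$$
By lower semicontinuity the infimum is finite for small $U$, and it exceeds $M$ if $M<f(0)$. This proves (b).

In both cases the epigraph of $\varphi$ is locally the image of the epigraph of a convex function under a mapping $(u,\alpha)\mapsto(\Theta(u),a(u)\alpha+b(u))$, with $a>0$ and $b$ smooth. Hence $\varphi$ is convexifiable. $\square$

**2.2. Theorem.** *A Banach space $X$ is finite-dimensional if and only if every function on $X$ that is qualified convex composite at a point is convexifiable at that point.*

*Proof.* The finite-dimensional case follows from Proposition 1.2 and Theorem 2.1. Let $X$ be infinite-dimensional.

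We first construct finite-dimensional subspaces $Z_k\subset X$, numbers $M_k\ge1$, and operators $\pi_k=(s_k,w_k,z_k)$ from $X$ to the Euclidean space $\mathbb R\times\mathbb R^{n_k}\times\mathbb R^{n_k}$, such that
$$\|\pi_k\|\le M_k,\qquad\pi_k(\mathbb B\cap Z_k)\supset\mathbb B,\qquad\pi_k(Z_j)=\{0\}\quad(j\ne k).$$
At step $k$, take a bounded projection $P$ that vanishes on $Z_1,\dots,Z_{k-1}$ and whose range $X'$ has finite codimension and lies in $\bigcap_{j<k}\ker\pi_j$. Put
$$M_k=4\|P\|,\qquad\varepsilon_k=2^{-k}M_k^{-2},\qquad t_k=(kM_k)^{-1},\qquad\tau_k=\varepsilon_kt_k^2,$$
and choose $n_k$ with $n_k^{-1/2}\le\varepsilon_kt_k\tau_k/k$. Dvoretzky's theorem, applied to the dual of $X'$, gives $\pi:X'\to\mathbb R^{1+2n_k}$ with $|a|/2\le\|\pi^*a\|\le|a|$ for all $a$. By compactness, $\pi(\mathbb B\cap Z_k)\supset\frac14\mathbb B$ for some finite-dimensional $Z_k\subset X'$. Set $\pi_k=4\pi P$.

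Let $W$ be the $\ell_1$-sum of the Euclidean spaces $\mathbb R^{n_k}$, let $Y=X\times W$, and put
$$F(x)=\big(x,(\varepsilon_ks_k(x)w_k(x))_k\big),\qquad C=\{(x,y):z_{k,i}(x)\ge|y_{k,i}|\text{ for all }k,i\}.$$
Given $y\in W$, choose $x_k\in Z_k$ with $\pi_kx_k=(0,0,(|y_{k,i}|)_i)$ and $\|x_k\|\le|y_k|$. Then $(\sum x_k,y)\in C$. Thus (R) holds at $0$ for $f=\iota_C$.

Suppose that $\Phi$ convexifies $f\circ F$ at $0$. We may assume $\Phi(0)=0$ and $\nabla\Phi(0)=I$. Identify $X$ with $X\times\{0\}$, and let $\pi_k$ ignore the last coordinate. For large $k$ choose $p,q_i\in Z_k$ with
$$\pi_kp=(t_k,0,0),\quad\|p\|\le t_k,\qquad\pi_kq_i=(0,\tau_ke_i,0),\quad\|q_i\|\le\tau_k .$$
The points $p$ and $\pm q_i$ lie in the epigraph. So the vectors $\zeta_\pm=\nabla\Phi(p)^{-1}(\Phi(\pm q_i)-\Phi(p))$ are initial velocities of curves in the epigraph that start at $p$. This gives $z_{k,i}(\zeta_\pm)\ge\varepsilon_kt_k|w_{k,i}(\zeta_\pm)|$, and hence
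$$\text{(2)}\qquad z_{k,i}(\zeta_++\zeta_-)\ge\varepsilon_kt_k\,w_{k,i}(\zeta_+-\zeta_-).$$
With constants depending only on $\Phi$,
$$\zeta_+-\zeta_-=2q_i+O(t_k\tau_k),\qquad\zeta_++\zeta_-=-2\nabla\Phi(p)^{-1}\Phi(p)+O(\tau_k^2).$$
For large $k$ the right side of (2) is therefore at least $\varepsilon_kt_k\tau_k$. The vector $z_k(\nabla\Phi(p)^{-1}\Phi(p))$ is bounded and does not depend on $i$. So for some $i$ the left side of (2) is $O(n_k^{-1/2}+M_k\tau_k^2)=O(\varepsilon_kt_k\tau_k/k)$, a contradiction. $\square$

To test the necessity of (SR) we use anticommuting symmetries, a standard source of extremal examples in matrix convexity (see [10]). Let $Y$ be a Hilbert space and let $\mathcal F$ be the Hilbert completion of its exterior algebra. Let $\gamma(y)$ be the sum of the operator $w\mapsto y\wedge w$ and its adjoint. Then $\gamma(y)$ is self-adjoint, linear in $y$, and satisfies $\gamma(y)^2=\|y\|^2I$. Define a quadratic mapping $Q:\mathcal F\to Y$ by
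$$\langle Q(w),y\rangle=\langle\gamma(y)w,w\rangle .$$
It satisfies $\|Q(w)\|\le\|w\|^2$ and $\|\nabla Q(w)\|\le2\|w\|$.

**2.3. Theorem.** *Let $X$ and $Y$ be Hilbert spaces, let $A:X\to Y$ be bounded and linear, and let $f:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and sublinear with $f(0)=0$. The following are equivalent.*

(i) *(SR) holds for $f\circ A$ at the origin.*

(ii) *For every Hilbert space $Z$ and every mapping $F:X\times Z\to Y$ that is $C^{1,1}$ near $0$, with $F(0)=0$ and $\nabla F(0)(x,z)=Ax$, the function $f\circ F$ is convexifiable at the origin.*

(iii) *The function $(x,s,v,w)\mapsto f(Ax+sv-Q(w))$ on $X\times\mathbb R\times Y\times\mathcal F$ is convexifiable at the origin.*

*Proof.* Theorem 2.1 shows that (i) implies (ii), and (ii) contains (iii). Assume (iii). Write $\hat x=(x,\alpha)\in X\times\mathbb R$, and put
$$\mathcal E=\{(\hat x,y):f(Ax+y)\le\alpha\},\qquad G(\hat x,s,v,w)=sv-Q(w).$$
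The set $\mathcal E$ is a closed convex cone, and the epigraph consists of the points $p=(\hat x,s,v,w)$ with $(\hat x,G(p))\in\mathcal E$. Let $\Phi$ convexify it. Let $\kappa$ bound both the Lipschitz constant of $\nabla\Phi$ and the norms of the operators $\nabla\Phi(p)^{-1}$ near $0$.

Fix a finite-dimensional subspace $Y_0\subset Y$, with exterior algebra $\mathcal F_0\subset\mathcal F$ of dimension $n$. For small $s>0$, the points
$$p(w)=(0,s,Q(w)/s,w),\qquad w\in\mathcal F_0,\ \|w\|<s,$$
lie in the epigraph and satisfy $G(p(w))=0$. By Rademacher's theorem, $\theta=\Phi\circ p$ is twice differentiable at some such $w$. Put $p_0=p(w)$. For $h\in\mathcal F_0$ and small $t$, the epigraph contains
$$\Phi^{-1}\Big(\frac{\theta(w+th)+\theta(w-th)}2\Big)=p_0+t^2\zeta(h)+o(t^2),$$
where $\zeta(h)=\frac12\nabla\Phi(p_0)^{-1}\nabla^2\theta(w)(h,h)$ is quadratic in $h$.

The midpoint of the points $p(w\pm th)$ is $p_0+t^2b(h)$, with $b(h)=(0,0,Q(h)/s,0)$. Also $\|\nabla p(w)\|^2\le5$. Taylor's formula for $\Phi$ at $p_0$ therefore shows that the quadratic mapping $R=\zeta-b$ satisfies $\|R(h)\|\le3\kappa^2\|h\|^2$. Let $P_s$ be the $\hat x$-component of $R$. Since $\mathcal E$ is a closed cone, division by $t^2$ gives
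$$\big(P_s(h),\,Q(h)+\nabla G(p_0)R(h)\big)\in\mathcal E .$$
Here $\|\nabla G(p_0)\|\le4s$. Let $s\to0$ and pass to a weak limit. We obtain a quadratic mapping $P:\mathcal F_0\to X\times\mathbb R$ with
$$\text{(3)}\qquad(P(h),Q(h))\in\mathcal E,\qquad\|P(h)\|\le3\kappa^2\|h\|^2 .$$

Let $\tilde P$ be the associated symmetric bilinear mapping. For $y\in Y_0$ put
$$\ell(y)=\frac1n\sum_{j=1}^n\tilde P\big(h_j+\gamma(y)h_j,\,h_j\big),$$
where $(h_j)$ is an orthonormal basis of $\mathcal F_0$. This expression is affine in $y$ and does not depend on the basis.

Given $y\in Y_0$ with $\|y\|\le1$, choose a basis of eigenvectors of $\gamma(y)|_{\mathcal F_0}$, with eigenvalues $\lambda_j\in[-1,1]$. This operator changes the parity of degrees, so it has trace zero. Thus $\ell(y)=\sum\mu_jP(h_j)$ is a convex combination, with $\mu_j=(1+\lambda_j)/n$. For $y'\in Y_0$,
$$\Big\langle\sum\mu_jQ(h_j),y'\Big\rangle=\frac1n\operatorname{tr}_{\mathcal F_0}\big(\gamma(y')(I+\gamma(y))\big)=\langle y,y'\rangle .$$
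For $y'\perp Y_0$ the left side vanishes, because $\gamma(y')\mathcal F_0\perp\mathcal F_0$. Hence $\sum\mu_jQ(h_j)=y$, and (3) gives $(\ell(y),y)\in\mathcal E$ and $\|\ell(y)\|\le3\kappa^2$.

Finally, take pointwise weak limits along an ultrafilter refining the order filter of the finite-dimensional subspaces $Y_0$. This gives a continuous affine mapping on $Y$ with the same two properties on $\mathbb B$. Its $X$-component verifies (SR). $\square$

For example, let $f$ be the indicator of the positive cone of $\ell_2$. If (SR) holds at the origin with $\xi(y)=e+Ly$, then $I+AL$ maps a ball into an order interval and so is compact. The range of $A$ then has finite codimension. Thus $Ax=(x_1,x_1,x_2,x_2,\dots)$ satisfies (R) but not (SR).

## 3. MAIN RESULT

The arguments of Section 2 rely on the smoothness of the change of variables, and bi-Lipschitz mappings require a different method. We first establish five lemmas, in which an integer $d\ge0$ and a number $D\ge1$ are fixed. Euclidean norms are written $|\cdot|$.

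A *body* is a nonempty compact subset $E$ of a Euclidean space that is the closure of its interior. For a body $E$ put
$$V=\mathbb R^d\times E,\qquad V_s=s\mathbb B\times E .$$
Functions on $E$ are also regarded as functions on $V$.

Let $\sigma\ge0$ and let $\mathcal T$ be a family of continuous functions $E\to\mathbb R_+$. A *$(\sigma,\mathcal T)$-chart* for $E$ is a mapping $\Psi:K\to V$, defined on a convex subset $K$ of a normed space, such that $V_1\subset\Psi(K)$ and, for all $p,p'\in K$,
$$\text{(4)}\qquad\|p-p'\|-\sigma\le|\Psi(p)-\Psi(p')|\le D\|p-p'\|,$$
$$\text{(5)}\qquad t\Big(\Psi\Big(\frac{p+p'}2\Big)\Big)\ge\frac{t(\Psi(p))}{2D}-\sigma\quad\text{whenever }t\in\mathcal T\text{ and }\Psi(p)\in V_{1/2}.$$
We say that $\mathcal T$ *obstructs* $E$ if there is no $(0,\mathcal T)$-chart for $E$. Our aim is a body obstructed by the empty family.

**3.1. Lemma.** *If an at most countable family $\mathcal T$ obstructs $E$, then there are $\sigma>0$ and a finite subfamily $\mathcal T_0$ such that $E$ has no $(\sigma,\mathcal T_0)$-chart.*

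*Proof.* Suppose not. Then there are $(1/j,\mathcal T_j)$-charts $\Psi_j:K_j\to V$, where the finite families $\mathcal T_j$ increase to $\mathcal T$. Translate the sets $K_j$ so that $\Psi_j(0)$ is a fixed point of $V_1$.

Form the ultraproduct of the underlying normed spaces along a free ultrafilter. Let $K$ be the convex set of classes $p$ of bounded sequences $(p_j)$ with $p_j\in K_j$, and put $\Psi(p)=\lim\Psi_j(p_j)\in V$. Then (4) holds with $\sigma=0$.

If $v\in V_1$ and $\Psi_j(p_j)=v$ for all $j$, then $(p_j)$ is bounded, and its class is the unique preimage of $v$. Using these representatives we may pass to the limit in (5). So $\Psi$ is a $(0,\mathcal T)$-chart, a contradiction. $\square$

The next lemma builds a function $t$ into the geometry of the body.

**3.2. Lemma.** *Suppose that a finite family $\mathcal T\cup\{t\}$ obstructs $E$ and that $t>0$ on $\operatorname{int}E$. For every sufficiently small $\varepsilon>0$ there is $N$ such that*
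$$E'=\{(b,r)\in E\times\mathbb R^N:|r|\le\varepsilon t(b)\}$$
*is a body obstructed by $\mathcal T$, whose members are regarded as functions of $b$.*

*Proof.* The set $E'$ is compact, and its points with $b\in\operatorname{int}E$ and $|r|<\varepsilon t(b)$ are interior and dense. So it is a body.

By Lemma 3.1 there is $\sigma>0$ such that $E$ has no $(\sigma,\mathcal T\cup\{t\})$-chart. Put $M=\max t$ and $\rho=D(1+M)\varepsilon$. Let $\varepsilon\le1/2$ be so small that $2M\varepsilon\le\sigma$, and that $|t(b)-t(b')|\le\sigma/4$ whenever $|b-b'|\le\rho$.

Let $e$ be the dimension of $V$, and let $\beta$ be the volume of a ball of radius $\rho$ in $\mathbb R^e$. Since $E$ is a body,
$$\alpha=\inf_{v\in V}\operatorname{vol}\big(V\cap(v+\varepsilon\mathbb B)\big)>0 .$$
Put $\lambda=(2D)^{-e}\alpha/\beta\le1$, and choose $N$ with $(1-\lambda^{1/N})M\le\sigma/2$.

Suppose that $\Psi'$ is a $(0,\mathcal T)$-chart for $E'$. Dropping the coordinate $r$ gives a $(\sigma,\mathcal T)$-chart $\Psi$ for $E$. We reach a contradiction by showing that $\Psi$ also satisfies (5) for $t$.

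Let $v=\Psi(p)\in V_{1/2}$ and $v'=\Psi((p+p')/2)$. Let $\Gamma$ be the part of $\mathbb R^d\times E'$ that lies over $v+\varepsilon\mathbb B$. This set is contained in $\Psi'(K)$, contains $\Psi'(p)$, and has diameter at most $2(1+M)\varepsilon$. On $\Gamma$ define
$$h(a)=\Psi'\Big(\frac{(\Psi')^{-1}(a)+p'}2\Big).$$
By (4),
$$\frac1{2D}|a-a'|\le|h(a)-h(a')|\le\frac D2|a-a'| .$$
Hence $h(\Gamma)$ lies over $v'+\rho\mathbb B$, and $\operatorname{vol}h(\Gamma)\ge(2D)^{-e-N}\operatorname{vol}\Gamma$. Apply Fubini's theorem and cancel the factor $\omega_N\varepsilon^N$. The result is
$$\beta\big(t(v')+\sigma/4\big)^N\ge(2D)^{-e-N}\alpha\big(t(v)-\sigma/4\big)_+^N .$$
Taking $N$th roots, we get
$$t(v')+\frac\sigma4\ge\frac{\lambda^{1/N}(t(v)-\sigma/4)_+}{2D}\ge\frac{t(v)-3\sigma/4}{2D},$$
which implies (5). $\square$

The following is a standard estimate from the theory of the Monge–Ampère equation. What matters here is that its constant does not depend on the dimension.

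**3.3. Lemma.** *Let $\Omega\subset\mathbb R^q$ be compact and convex, with $\operatorname{vol}\Omega\ge\omega_q\rho^q$ and $\rho>0$. Let $\psi$ be convex on $\Omega$ with oscillation at most $h$, and suppose that $\det\nabla^2\psi\ge\lambda^q$ almost everywhere, where $\lambda>0$. Then $\lambda\rho^2\le4h$.*

*Proof.* Place the origin at the point given by Theorem 1.3(c). If $x\in\frac12\Omega$ and $y\in\Omega$, then $x+y/2\in\Omega$. Hence $\partial\psi(\frac12\Omega)\subset2h\Omega^\circ$. By Theorem 1.3(a),
$$\lambda^q2^{-q}\operatorname{vol}\Omega\le(2h)^q\operatorname{vol}\Omega^\circ\le(2h)^q\omega_q^2/\operatorname{vol}\Omega .\qquad\square$$

We now come to the basic obstruction.

**3.4. Lemma.** *Let $0<\eta\le1$, and let $m$ and $n$ be integers with*
$$\sqrt m>256D^{11}/\eta,\qquad n\ge(m+d+1)\sqrt m .$$
*Let $\mathcal B_1,\dots,\mathcal B_m$ be orthonormal bases of $\mathbb R^n$. Then the functions*
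$$t_{i,\theta,a}(z,w)=z_i+\eta(\langle w,\theta\rangle-a)^2\qquad(1\le i\le m,\ \theta\in\mathcal B_i,\ a\in\mathbb Q)$$
*obstruct the body $B=\{(z,w)\in\mathbb R_+^m\times\mathbb R^n:|z|\le1,\ |w|\le1\}$.*

*Proof.* Suppose that $\Psi:K\to V=\mathbb R^d\times B$ is a chart with $\sigma=0$ for this family. Put $q=d+m+n$.

*Step 1: normalization.* Bi-Lipschitz mappings preserve Hausdorff dimension, so the affine hull of $K$ has dimension $q$. Identify it with $\mathbb R^q$ by means of the derivative of $\Psi$ at an interior point of differentiability. Then
$$\text{(6)}\qquad D^{-1}|p-p'|\le|\Psi(p)-\Psi(p')|\le D|p-p'| .$$
We may assume that $\Psi(0)=0$ and, after extending $\Psi$ by continuity, that $K$ is closed. By continuity, (5) holds for all real $a$.

Write $z(p)$ and $w(p)$ for the corresponding components of $\Psi(p)$. By invariance of domain, a point $p\in K$ with $|\Psi(p)|<1$ lies on the boundary of $K$ exactly when $z_i(p)=0$ for some $i$.

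Let $\Omega=K\cap(4D)^{-1}\mathbb B$. Then $\Psi(\Omega)$ contains $V\cap(4D^2)^{-1}\mathbb B$, which has volume $2^{-m}\omega_q(4D^2)^{-q}$. Therefore
$$\text{(7)}\qquad\operatorname{vol}\Omega\ge\omega_q(8D^3)^{-q}.$$

Let $\delta$ be the distance to the boundary of $K$; it is concave on $K$. If $x\in\Omega$, then $|\Psi(x)|\le1/4$, so some $z_i(x)$ is at most $1/(4\sqrt m)$. Replacing this coordinate by zero gives the image of a boundary point. Hence
$$\text{(8)}\qquad0\le\delta(x)\le\frac D{4\sqrt m}\qquad(x\in\Omega).$$
In particular, a boundary point $p$ nearest to $x\in\Omega$ satisfies $|\Psi(p)|<1/2$.

*Step 2: differentiation along the boundary.* For $x\in\operatorname{int}K$ choose a nearest boundary point $p(x)=x+\delta(x)\nu(x)$, with $|\nu(x)|=1$. The hyperplane through $p(x)$ orthogonal to $\nu(x)$ supports $K$, so $\nu(x)\in\partial(-\delta)(x)$.

By Theorem 1.3(a), at almost every $x$ the mapping $\nu(\cdot)$ is differentiable, with derivative $H=\nabla^2(-\delta)(x)$. The mapping $p(\cdot)$ is then differentiable at $x$ as well. By Theorem 1.3(b), $\Psi\circ p$ is differentiable almost everywhere. Fix $x\in\Omega$ with all these properties, and write $p=p(x)$ and $\nu=\nu(x)$.

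Since $|\nu(\cdot)|=1$ and $H$ is symmetric, we have $H\nu=0$. On $\nu^\perp$ the derivative of $p(\cdot)$ is $I+\delta(x)H$, an automorphism of $\nu^\perp$. Define
$$\Lambda=\nabla(\Psi\circ p)(x)\,(I+\delta(x)H)^{-1}:\nu^\perp\to\mathbb R^q .$$
From (6) we obtain $D^{-1}|k|\le|\Lambda k|\le D|k|$ for $k\in\nu^\perp$, and also
$$\text{(9)}\qquad\Psi(p_s)=\Psi(p)+s\Lambda k+o(s)\quad\text{whenever }p_s=p+sk+o(s)\in K .$$

*Step 3: curvature.* Choose $i$ with $z_i(p)=0$, and let $k\in\nu^\perp$. For small $s>0$ the points
$$p_\pm=x\pm sk+\delta(x\pm sk)\nu=p\pm sk-\tfrac12s^2\langle Hk,k\rangle\nu+o(s^2)$$
belong to $K$. By (6), their midpoint $\bar p$ satisfies
$$z_i(\bar p)\le\tfrac12Ds^2\langle Hk,k\rangle+o(s^2).$$
Let $\theta\in\mathcal B_i$, viewed also as a vector of $\mathbb R^q$. Apply (5) to $p_+$, $p_-$ and $t_{i,\theta,a}$, with $a=\langle w(\bar p),\theta\rangle$. Using (9), we get
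$$z_i(\bar p)\ge\frac\eta{2D}\langle w(p_+)-w(\bar p),\theta\rangle^2=\frac{\eta s^2}{2D}\langle\Lambda k,\theta\rangle^2+o(s^2).$$
Comparing the two estimates gives
$$\text{(10)}\qquad\langle Hk,k\rangle\ge\eta D^{-2}\langle k,\Lambda^*\theta\rangle^2\qquad(k\in\nu^\perp,\ \theta\in\mathcal B_i).$$

Let $T$ be the inverse of $H+m^{-1/2}I$ on $\nu^\perp$. Taking $k=T\Lambda^*\theta$ in (10) shows that $\langle T\Lambda^*\theta,\Lambda^*\theta\rangle\le D^2/\eta$ for $\theta\in\mathcal B_i$. For any other unit vector $\theta$, the same quantity is at most $D^2\sqrt m$. Complete $\mathcal B_i$ to an orthonormal basis of $\mathbb R^q$ and sum over it. We obtain
$$D^{-2}\operatorname{tr}T\le\operatorname{tr}(\Lambda T\Lambda^*)\le D^2\big(n/\eta+(m+d)\sqrt m\big).$$
Adding the direction $\nu$ and using the assumption on $n$, we find
$$\operatorname{tr}(H+m^{-1/2}I)^{-1}=\operatorname{tr}T+\sqrt m\le2qD^4/\eta .$$
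By the inequality of arithmetic and geometric means,
$$\text{(11)}\qquad\det(H+m^{-1/2}I)\ge\Big(\frac\eta{2D^4}\Big)^q .$$

*Step 4: conclusion.* Consider the convex function $\psi(x)=-\delta(x)+|x|^2/(2\sqrt m)$ on $\Omega$. By (8), its oscillation is at most $D/(2\sqrt m)$. Lemma 3.3, together with (7) and (11), gives
$$\frac\eta{2D^4}\cdot\frac1{64D^6}\le\frac{2D}{\sqrt m}.$$
This contradicts the choice of $m$. $\square$

The next lemma combines the obstruction with a uniform form of (R). We give the space $\mathbb S^n$ of symmetric matrices the Hilbert–Schmidt norm.

**3.5. Lemma.** *For every $0<\eta\le1$ there are a Euclidean space $X_0=\mathbb R^m\times\mathbb R^n\times\mathbb R^N$, a closed convex set $C_0\subset X_0\times\mathbb S^n$, and $0<\sigma\le1$ with the following properties.*

(a) *The set $E=\{x=(z,w,r)\in X_0:(x,w\otimes w)\in C_0\}$ is a body, $0\in E\subset2\mathbb B$, and $|w|\le1$ on $E$.*

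(b) *$E$ has no $(\sigma,\emptyset)$-chart.*

(c) *For each $W\in\mathbb S^n$ with $\|W\|\le1/(2\eta)$ there is $z$ with $|z|\le1$ and $((z,0,0),W)\in C_0$.*

*Proof.* Take $m$ as in Lemma 3.4. Choose $m$ orthonormal bases of $\mathbb R^2$ such that vectors from different bases are never parallel. Let $\mathcal B_1,\dots,\mathcal B_m$ be their $\ell$-fold tensor powers, which are orthonormal bases of $\mathbb R^n$ with $n=2^\ell$. For large $\ell$, the integer $n$ is admissible in Lemma 3.4, and
$$\text{(12)}\qquad\langle\theta,\theta'\rangle^2\le1/m\qquad(\theta\in\mathcal B_i,\ \theta'\in\mathcal B_{i'},\ i\ne i').$$

By Lemmas 3.4 and 3.1, finitely many functions $t_j=t_{i_j,\theta_j,a_j}$, $1\le j\le J$, obstruct $B$. Apply Lemma 3.2 to them one after another. At each stage interior points project to interior points of $B$, where all the $t_j$ are positive, so the lemma applies. We arrive at a body
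$$E=\{(z,w,r_1,\dots,r_J):(z,w)\in B,\ r_j\in\mathbb R^{N_j},\ |r_j|\le\varepsilon_jt_j(z,w)\}$$
that is obstructed by the empty family. Taking the $\varepsilon_j$ small ensures that $E\subset2\mathbb B$, and Lemma 3.1 gives (b).

Let $C_0$ be defined by $(z,w)\in B$ and the convex constraints
$$|r_j|\le\varepsilon_j\Big(z_{i_j}+\eta\big(\langle W\theta_j,\theta_j\rangle-2a_j\langle w,\theta_j\rangle+a_j^2\big)\Big),\qquad1\le j\le J .$$
Then (a) holds.

For (c), put $z_i=\eta\max_{\theta\in\mathcal B_i}|\langle W\theta,\theta\rangle|$, and let the maximum be attained at $\theta^{(i)}$. By (12), the Gram matrix of the $m$ unit vectors $\theta^{(i)}\otimes\theta^{(i)}$ has norm at most $2$. Hence $|z|^2\le2\eta^2\|W\|^2\le1$. The constraints are then satisfied with $w=0$ and $r=0$. $\square$

**3.6. Theorem.** *There are separable Hilbert spaces $X$ and $Y$, a continuous polynomial mapping $F:X\to Y$ of degree two, and a closed convex set $C\subset Y$ with the following properties.*

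(a) *The set $S=F^{-1}(C)$ is nonempty and compact, and (R) holds for $\iota_C\circ F$ at every point of $S$.*

(b) *No subset of $S$ with nonempty interior relative to $S$ is bi-Lipschitz homeomorphic to a convex subset of a normed space.*

(c) *Statement (b) also holds with $S$ replaced by $\operatorname{epi}(\iota_C\circ F)=S\times\mathbb R_+$.*

*Proof.* We choose numbers $\rho_k>0$ and data $X_k,n_k,C_k,E_k,\sigma_k$ by induction. Suppose they have been chosen for the indices less than $k$. Put
$$P_k=\mathbb R\times\prod_{j<k}\rho_jE_j,$$
and let $d_k$ be the dimension of this set. Since the $E_j$ are bodies, we can take $\rho_k$ so small that every point of $P_k$ is within $1/k$ of the center of a closed ball of radius $\rho_k$ contained in $P_k$. We also require
$$\rho_1\le1/2,\qquad\rho_k\le\sigma_{k-1}\rho_{k-1}/8\quad(k\ge2).$$
The data with index $k$ are then given by Lemma 3.5, applied with
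$$d=d_k,\qquad D=k,\qquad\eta=\rho_k^2/2 .$$

Let $X$ and $\mathcal W$ be the Hilbert sums of the spaces $X_k$ and $\mathbb S^{n_k}$ respectively, and let $Y=X\times\mathcal W$. For $x=(x_k)$ with $x_k=(z_k,w_k,r_k)$, put
$$G(x)=(w_k\otimes w_k)_k,\qquad F(x)=(x,G(x)),$$
$$C=\{(x,W)\in Y:(x_k/\rho_k,\,W_k/\rho_k^2)\in C_k\text{ for all }k\}.$$
Then $\|G(x)\|\le\|x\|^2$ and $C$ is closed and convex. The set $S=\prod_k\rho_kE_k$ is compact and contains $0$.

We verify (R) at $\bar x\in S$. Let $W\in\mathcal W$ with $\|W\|\le1$. By Lemma 3.5(c) there is $x\in X$, with all its components $w_k$ equal to zero, such that $(x,W)\in C$. Then $\nabla G(\bar x)x=0$, while $\nabla G(\bar x)\bar x=2G(\bar x)$. Consequently
$$(x,W)-F(\bar x)-\nabla F(\bar x)(x-\bar x)=(0,\,W+G(\bar x)).$$
Since $\|G(\bar x)\|\le\sum\rho_k^2<1$, these vectors fill a neighborhood of zero in $\{0\}\times\mathcal W$. That subspace is complementary to $\nabla F(\bar x)(X)$, so (R) holds. This proves (a).

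Suppose that (b) or (c) fails. In the first case multiply by $\mathbb R$. In either case we obtain a convex set $K$ and a bi-Lipschitz embedding $\Psi:K\to\mathbb R\times S$ whose image is a neighborhood in $\mathbb R\times S$ of some point $\bar v$. After rescaling the norm of $K$, there is $D$ with
$$\|p-p'\|\le\|\Psi(p)-\Psi(p')\|\le D\|p-p'\| .$$

Write $\mathbb R\times S=P_k\times\rho_kE_k\times T_k$, where $T_k=\prod_{j>k}\rho_jE_j$, and write $\Psi=(\Psi_1,\Psi_2,\Psi_3)$ accordingly. Note that
$$\operatorname{diam}T_k\le4\sum_{j>k}\rho_j\le8\rho_{k+1}\le\sigma_k\rho_k .$$
Choose $\xi_k$ within $1/k$ of the $P_k$-component of $\bar v$, with $\xi_k+\rho_k\mathbb B\subset P_k$. The subsets
$$(\xi_k+\rho_k\mathbb B)\times\rho_kE_k\times\{0\}$$
of $\mathbb R\times S$ shrink to $\bar v$ as $k\to\infty$. So one of them, with $k\ge D$, is contained in $\Psi(K)$.

For this $k$, give $K$ the norm $\|\cdot\|/\rho_k$ and consider the mapping
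$$p\mapsto\rho_k^{-1}\big(\Psi_1(p)-\xi_k,\ \Psi_2(p)\big)\in\mathbb R^{d_k}\times E_k .$$
Its image contains $\mathbb B\times E_k$, and it satisfies (4) with the constants $\sigma_k$ and $k$. It is thus a $(\sigma_k,\emptyset)$-chart for $E_k$, contrary to Lemma 3.5(b). $\square$

The obstruction is metric and not topological. Each $E_k$ is a retract of a convex set, as one sees by truncating the variables $r_j$ radially. A countably infinite product of nondegenerate compact absolute retracts is a Hilbert cube (Edwards and West; see [9]). So $S$ is homeomorphic to a compact convex set.

We close by recording what Theorem 3.6 says about the functions of [3].

**3.7. Corollary.** *On $\ell_2$ there is a proper function $\varphi$ that is qualified convex composite, and hence primal lower-nice, at every point of its domain, and that has no representation*
$$\varphi=a\cdot(g\circ\Phi)+b$$
*on a neighborhood of any such point. Here $\Phi$ may be any bi-Lipschitz homeomorphism of the neighborhood onto a convex subset of a normed space, $g$ any convex function with values in $\mathbb R\cup\{+\infty\}$, and $a>0$ and $b$ any real-valued functions.*

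*Proof.* Take $\varphi=\iota_C\circ F$ from Theorem 3.6 and apply Theorem 1.1. In a representation of the stated form, $\Phi$ would map a relative neighborhood in $S=\operatorname{dom}\varphi$ onto a convex set, contrary to Theorem 3.6(b). $\square$
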